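\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\top}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}

\title{Multilevel Kriging update formulae for sequential data assimilation in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Kriging means and variances are often needed while the data are still arriving. Formulae that update them after one new observation go back to \cite{barnes,gao,emery}. Chevalier and Ginsbourger \cite{cg} proved the correct formulae for a batch of observations, and \cite{tg} extended them to linear operator data. These formulae hold for every covariance kernel, but a new site costs of order $n^2$ operations when $n$ observations are already present. Assimilating $N$ observations in small batches therefore costs of order $N^3$. If all sites were known beforehand, one Cholesky factorization would do the same work in about $N^\omega$ operations, where $\omega<2.372$ is an exponent for matrix multiplication.

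The faster updates that we know of require additional structure. The methods of \cite{wiski,minden} use a grid of inducing points or a low-dimensional geometry. Adaptive subsampling, as in \cite{bbkb}, approximates Kriging variances at a cost that is at least quadratic in the effective dimension, which can be of order $n$. The subquadratic dynamic inversion algorithms of \cite{bns} treat changes to one entry or one column, whereas a new site brings both a dense row and a dense column. The recent survey \cite{survey} still gives $O(n^2)$ as the worst-case cost of an exact update.

In this paper we close the gap between $N^3$ and $N^\omega$ for arbitrary kernels, at the price of a relative error $\varepsilon$. Let $\rho$ be the ratio of the largest variance to the nugget. We derive multilevel update formulae whose amortized cost per site is
\[
N^{\omega-1}(\rho/\varepsilon)^{6-2\omega}
\]
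up to logarithmic factors, even for batches of size one. This is $O(N^{1.372})$ for fixed $\rho$ and $\varepsilon$, and it is polynomially smaller than $N^2$ whenever $\rho/\varepsilon\le N^{1/2-c}$ with $c>0$. No smoothness, stationarity, low rank or low dimension is assumed. The sites may also be chosen from the previous outputs, provided that $\omega$ is taken to be at least $7/3$. To our knowledge, no subquadratic bound was known in this generality, even for constant $\rho$ and $\varepsilon$.

Several ingredients are borrowed. Nested random subsamples are used for matrix approximation in \cite{uniform,musco}, and spending different efforts on the terms of a telescoping sum is the principle of multilevel Monte Carlo \cite{giles}. Random projections of an inverse factor are used for dynamic least squares in \cite{jpw}. We also use the square root of Andrews \cite{andrews}, the binary schedule of Bentley and Saxe \cite{bs}, and a union bound over possible outputs as in \cite{robust}. Our contribution is an exact batch update for the telescoping decomposition of the Kriging covariance, together with the proof that this decomposition can be compressed again and again without amplifying the errors.

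\section{Kriging update formulae for arbitrary kernels}

\subsection{Notations and formulae}

Let $Z$ be a centered square-integrable random field with known covariance on an arbitrary set. There are $N=2^\ell\ge2$ steps. At step $t$, a user presents a site $\x_t$ and asks for the Kriging mean and variance of $Y_t$, which is $Z(\x_t)$ plus a possible measurement error. The answer must be given before the next site is known. The user then either supplies the value $y_t$ of $Y_t$, in which case the step is called \emph{observed}, or supplies nothing. A batch of $k$ observations is a run of $k$ observed steps.

Let $K$ be the covariance matrix of $(Y_1,\dots,Y_N)$, and let $\kk_t$ be its $t$-th column. The entry $K_{st}$ can be evaluated once $\x_s$ and $\x_t$ have been presented. Our only assumption on $K$ is that, for known $\tau>0$ and $\rho\ge1$,
\begin{equation}\label{eq:ass}
K\succeq\tau^2\,\Id\qquad\text{and}\qquad K_{tt}\le\rho\tau^2\quad\text{for all }t,
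\end{equation}
where $\succeq$ is the order of positive semidefinite matrices. The first condition holds for every kernel if the measurement errors are white noise of variance at least $\tau^2$. We rescale so that $\tau=1$.

For $s,t>u$, let $\hat Z_u(t)$ and $\Sigma_u(s,t)$ be the Simple Kriging mean of $Y_t$ and the Kriging covariance of $Y_s$ and $Y_t$, based on the observed steps up to $u$. The exact answers at step $t$, and the standardized residual of an observed step, are
\[
\hat Y_t=\hat Z_{t-1}(t),\qquad \sigma_t^2=\Sigma_{t-1}(t,t),\qquad e_t=(y_t-\hat Y_t)/\sigma_t .
\]
We put $e_t=0$ at the other steps. For a symmetric kernel $\Sigma$ and a set $J$ of steps, write
\[
(\Sigma/J)(s,t)=\Sigma(s,t)-\Sigma(s,J)\Sigma(J,J)^{-1}\Sigma(J,t).
\]
If $J$ is the set of observed steps in $(v,u]$, the formulae of \cite[Corollary 1]{cg} read
\begin{align}
\hat Z_u(t)&=\hat Z_v(t)+\Sigma_v(t,J)\Sigma_v(J,J)^{-1}\big(y_J-\hat Z_v(J)\big),\label{eq:cgm}\\
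\Sigma_u&=\Sigma_v/J.\label{eq:cgc}
\end{align}
Applying them one point at a time amounts to a Cholesky factorization of $\Sigma_v(J,J)$, so that
\begin{equation}\label{eq:norm}
\big|\Sigma_v(J,J)^{-1/2}\big(y_J-\hat Z_v(J)\big)\big|^2=\sum_{s\in J}e_s^2 .
\end{equation}

Our algorithm is randomized, and its random choices are independent of the field and of any randomness of the user. We call the user \emph{nonadaptive} if the inputs do not depend on the answers. We call the user \emph{adaptive} if the inputs depend in an arbitrary way on the earlier answers, each answer being read with $b$ bits of precision, that is, through a function taking at most $2^b$ values. For a nonadaptive user we set $b=0$.

We count arithmetic operations, square roots, comparisons, random bits and covariance evaluations. We fix $\omega\in[2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. By \cite{mm} one may take $\omega=2.3714$.

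\subsection{A counterexample for direct compression}\label{sec:ex}

After $n$ observations we have $\Sigma_n(s,t)=K_{st}-(W\kk_s)\tp(W\kk_t)$, where $W$ is the inverse Cholesky factor of their covariance matrix, padded with zero columns. A random projection $\Pi$ with about $B/\theta^2$ rows preserves squared norms on a given $B$-dimensional subspace within a factor $1\pm\theta$. It is thus tempting to use $\Pi W$ instead of $W$ during the next $B\le n$ steps.

This fails in the simplest case. Let $Z$ be constant in space with unit variance, and let the measurement errors have unit variance. Then $K=\Id+\mathbf 1\mathbf 1\tp$ and $\rho=2$. For $t>n$, the vector $w=W\kk_t$ does not depend on $t$, and $|w|^2=n/(n+1)$. If $|\Pi w|^2=(1+\theta)|w|^2$, the computed Kriging covariance matrix of the next $B$ sites is
\[
\Id-\frac{\theta n-1}{n+1}\,\mathbf 1\mathbf 1\tp .
\]
It is not positive definite when $\theta\ge3/B$. The Kriging covariance is a small difference of two large terms, and a constant relative accuracy on one of them does not suffice.

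\subsection{Multilevel Kriging update formulae}

Our main result follows. The notation $\tO$ hides a fixed power of $\Lambda:=b+\log(2N^2/\beta)$.

\begin{thm}[Sequential Kriging in matrix multiplication time]\label{thm}
Assume \eqref{eq:ass}, and let $\varepsilon,\beta\in(0,1)$. Suppose either that the user is nonadaptive, or that the user is adaptive and $\omega\ge7/3$. There is an algorithm returning $\widetilde Y_t$ and $\widetilde\sigma_t^2$ at each step $t$ such that, with probability at least $1-\beta$, the total cost of the $N$ steps is
\[
\tO\big(N^\omega(\rho/\varepsilon)^{6-2\omega}\big)
\]
and the following statements hold for all $t$.
\begin{enumerate}
\item[(i)] $|\widetilde\sigma_t^2-\sigma_t^2|\le\varepsilon\sigma_t^2$.
\item[(ii)] $\widetilde Y_t=\widetilde\lambda\tp y_S$, where $S$ is the set of observed steps before $t$ and the weights $\widetilde\lambda$ are determined by $K$, $S$ and the random choices. Their mean squared error is nearly optimal:
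\[
K_{tt}-2\widetilde\lambda\tp K_{St}+\widetilde\lambda\tp K_{SS}\widetilde\lambda\le(1+\varepsilon^2)\sigma_t^2 .
\]
\item[(iii)] $\displaystyle\sum_{s\le t,\ s\text{ observed}}(\widetilde Y_s-\hat Y_s)^2/\sigma_s^2\le\varepsilon^2\sum_{s\le t}e_s^2$.
\item[(iv)] $|\widetilde Y_t-\hat Y_t|\le\varepsilon^2\sqrt N\,\sigma_t\max_{s<t}|e_s|$.
\end{enumerate}
\end{thm}

Statements (iii) and (iv) hold for arbitrary data, whether or not they follow the model. Taking $\varepsilon=\gamma^{1/2}N^{-1/4}$ gives a uniform bound on the means.

\begin{cor}[Uniform accuracy at subquadratic cost]
Let $\gamma\in(0,1)$. Under the same assumptions and with the same probability, one can ensure $|\widetilde Y_t-\hat Y_t|\le\gamma\sigma_t\max_{s<t}|e_s|$ and $|\widetilde\sigma_t^2-\sigma_t^2|\le N^{-1/4}\sigma_t^2$ at every step, at an amortized cost per step of $\tO\big(N^{(\omega+1)/2}(\rho^2/\gamma)^{3-\omega}\big)$.
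\end{cor}

Kriging covariances follow by polarization. With measurement errors of variance at least one, present $Z(\x)+Z(\x')$ and $Z(\x)-Z(\x')$, each with unit noise, as two unobserved steps. This replaces $\rho$ by $5\rho$. A quarter of the difference of the two returned variances equals the Kriging covariance of $Z(\x)$ and $Z(\x')$ within $\varepsilon(\sigma^2(\x)+\sigma^2(\x')+1)/2$, where $\sigma^2(\cdot)$ is the current Kriging variance of $Z$.

\medskip
To describe the algorithm, we use the following notations.
\begin{itemize}
\item At the end of an observed step we draw for it an independent \emph{level} in $\{0,\dots,\ell\}$, which is at least $i$ with probability $2^{-i}$.
\item $S_i(u)$ is the set of observed steps up to $u$ of level at least $i$. In particular, $S_{\ell+1}(u)=\emptyset$.
\item $\Sigma^i_u=K/S_i(u)$. Thus $\Sigma_u=\Sigma_u^0\preceq\Sigma_u^1\preceq\dots\preceq\Sigma_u^{\ell+1}=K$ on the steps after $u$.
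\item A \emph{state} at time $u$ consists of a row vector $a$ and matrices $W_0,\dots,W_\ell$, all with $N$ columns. The columns of $a$ vanish outside $S_0(u)$, those of $W_i$ vanish outside $S_i(u)$, and these zero columns are not stored.
\item For $s,t>u$ and $0\le i\le\ell+1$, a state defines
\begin{equation}\label{eq:state}
\widetilde Z(t)=a\kk_t,\qquad \tS^i(s,t)=K_{st}-\sum_{j\ge i}(W_j\kk_s)\tp(W_j\kk_t).
\end{equation}
\end{itemize}

Consider a state at time $v$ and a later time $u$. Let $J_i=S_i(u)\setminus S_i(v)$, ordered so that $J_{i+1}$ comes first, and suppose that each $\tS^i(J_i,J_i)$ is positive definite. Let $L_i$ be its lower Cholesky factor, and let $L_i'$ be the leading block of $L_i$ indexed by $J_{i+1}$. Empty matrices are allowed. Define
\[
R_i=\Id_{J_i,\cdot}-\sum_{j\ge i}(W_jK_{\cdot,J_i})\tp W_j,\qquad
\begin{pmatrix}P_i\\Q_i\end{pmatrix}=L_i^{-1}R_i,\qquad
H_i=W_iK_{\cdot,J_{i+1}}(L_i')^{-\top},
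\]
where $P_i$ consists of the rows indexed by $J_{i+1}$. Finally, let $C_i$ be the lower Cholesky factor of $\Id+H_i\tp H_i$, and put
\[
T_i=\Id-H_i(C_i\tp+\Id)^{-1}C_i^{-1}H_i\tp .
\]

\begin{prop}[Multilevel Kriging update equations]\label{prop:update}
The formulae
\begin{align}
a^{\mathrm{new}}&=a+\big(y_{J_0}-\widetilde Z(J_0)\big)\tp\,\tS^0(J_0,J_0)^{-1}R_0,\label{eq:newa}\\
W_i^{\mathrm{new}}&=\begin{pmatrix}T_i(W_i-H_iP_i)\\Q_i\end{pmatrix}\label{eq:newW}
\end{align}
define a state at time $u$. On the steps after $u$, it satisfies
\[
\widetilde Z^{\mathrm{new}}(t)=\widetilde Z(t)+\tS^0(t,J_0)\tS^0(J_0,J_0)^{-1}\big(y_{J_0}-\widetilde Z(J_0)\big),
\qquad \tS^{i,\mathrm{new}}=\tS^i/J_i\quad\text{for all }i.
\]
\end{prop}

For $i=0$ these are Eqs.~\eqref{eq:cgm} and \eqref{eq:cgc}. The proposition performs them on all subsamples at once, and keeps each difference of consecutive covariances in factored form.

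\begin{proof}
The columns of $R_i$ vanish outside $S_i(u)$, so we obtain a state at time $u$. By \eqref{eq:state}, $R_i\kk_t=\tS^i(J_i,t)$, which proves the formula for the mean.

Fix $i\le\ell$ and drop it from $H_i,C_i,T_i,L_i'$. With $G=C(C\tp+\Id)$ we have $G+G\tp-H\tp H=(C+\Id)(C\tp+\Id)$. Hence
\[
T\tp T=\Id-HG^{-\top}(G+G\tp-H\tp H)G^{-1}H\tp=\Id-H(CC\tp)^{-1}H\tp=(\Id+HH\tp)^{-1}.
\]
Put $p_t=P_i\kk_t$, $q_t=Q_i\kk_t$ and $w_t=W_i\kk_t$. Since $\tS^{i+1}(s,t)=\tS^i(s,t)+w_s\tp w_t$, we have
\[
\tS^{i+1}(J_{i+1},J_{i+1})=L'(\Id+H\tp H)(L')\tp,\qquad \tS^{i+1}(J_{i+1},t)=L'(p_t+H\tp w_t).
\]
It follows that
\begin{align*}
(\tS^i/J_i)(s,t)&=\tS^i(s,t)-p_s\tp p_t-q_s\tp q_t,\\
(\tS^{i+1}/J_{i+1})(s,t)&=\tS^i(s,t)+w_s\tp w_t-(p_s+H\tp w_s)\tp(\Id+H\tp H)^{-1}(p_t+H\tp w_t).
\end{align*}
Projecting the vectors $(p_t,w_t)$ on the subspace $\{(z,Hz)\}$ and on its orthogonal complement $\{(-H\tp z,z)\}$ gives
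\begin{align*}
p_s\tp p_t+w_s\tp w_t={}&(p_s+H\tp w_s)\tp(\Id+H\tp H)^{-1}(p_t+H\tp w_t)\\
&+(w_s-Hp_s)\tp(\Id+HH\tp)^{-1}(w_t-Hp_t).
\end{align*}
Therefore $(\tS^{i+1}/J_{i+1}-\tS^i/J_i)(s,t)=(W_i^{\mathrm{new}}\kk_s)\tp(W_i^{\mathrm{new}}\kk_t)$. Summing these identities and using $\tS^{\ell+1}/J_{\ell+1}=K$ completes the proof.
\end{proof}

The update adds rows to the $W_i$, so we alternate it with a compression. To \emph{compress a matrix to $m$ rows}, do nothing if it has at most $m$ rows. Otherwise, pad it with zero rows up to the next power of two $M$, and multiply it on the left by a fresh copy of
\[
\Pi=\sqrt{M/m}\;UF\Delta .
\]
Here $\Delta$ is diagonal with independent uniform signs, $F$ is the orthogonal Walsh--Hadamard matrix, and $U$ selects $m$ rows uniformly and independently. This costs $O(M\log M)$ per stored column. With the absolute constant $c\ge1$ of Lemma~\ref{lem:sketch} below, set
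\[
\delta=\frac{\varepsilon}{4\ell^2},\qquad\theta=\frac{\delta}{\ell+1},\qquad\alpha_i=20\rho\Lambda2^i,\qquad
m_i(B)=\begin{cases}\lceil c\Lambda^2\alpha_i\rho B/\theta^2\rceil&\text{(nonadaptive user)},\\ \lceil c\Lambda^5\alpha_i^2B/\theta^2\rceil&\text{(adaptive user)}.\end{cases}
\]

\paragraph{The algorithm.} For $0<u<N$, let $B(u)$ be the largest power of two dividing $u$, and call $u-B(u)$ the \emph{parent} of $u$. Put $B(0)=N$. State $0$ has $a=0$, and its matrices $W_i$ have no rows.
\begin{enumerate}
\item At step $t$, return $\widetilde Y_t=\widetilde Z(t)$ and $\widetilde\sigma_t^2=\tS^0(t,t)$, evaluated in state $t-1$.
\item After step $u<N$, build state $u$. First apply Proposition~\ref{prop:update} to a copy of the state of the parent of $u$. Then compress each $W_i$ to $m_i(B(u))$ rows.
\end{enumerate}
If a matrix to be factorized is not positive definite, the algorithm stops and returns zeros from then on.

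State $u$ only needs to be accurate on $I_u=(u,u+B(u)]$. If $v$ is the parent of $u$, then $B(v)\ge2B(u)$, so that
\begin{equation}\label{eq:nest}
(v,u]\cup I_u\subset I_v .
\end{equation}

\subsection{Accuracy and cost of the multilevel formulae}

We start with three lemmas. The first compares Kriging on a subsample with Kriging on all observations.

\begin{lem}[Subsampling]\label{lem:thin}
With probability at least $1-2(\ell+1)e^{-\Lambda}$, for all $u$ and all $i\le\ell+1$, we have $|S_i(u)|\le n_i:=3\Lambda N2^{-i}$ and
\[
\Id\preceq\Sigma_u\preceq\Sigma_u^i\preceq5\rho\Lambda2^i\,\Sigma_u\qquad\text{on the steps after }u.
\]
\end{lem}

\begin{proof}
Since $K-\Id\succeq0$, Gram--Schmidt orthogonalization gives vectors $\varphi_t\in\mathbb R^N$ with Gram matrix $K-\Id$, such that $\varphi_t$ depends only on the first $t$ sites. We have $|\varphi_t|^2\le\rho$. By the Woodbury identity, for $s,t>u$,
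\[
\Sigma_u^i(s,t)=\mathbf 1_{s=t}+\varphi_s\tp(\Id+A_u^i)^{-1}\varphi_t,\qquad A_u^i=\sum_{r\in S_i(u)}\varphi_r\varphi_r\tp .
\]
This gives the first two inequalities. For the third it suffices to prove
\begin{equation}\label{eq:thin}
\Id+A_u^0\preceq5\rho\Lambda2^i(\Id+A_u^i).
\end{equation}
For $i=\ell+1$ this follows from $\|A_u^0\|\le\rho N$.

Let $i\le\ell$ and $p=2^{-i}$. Put $X_t=\varphi_t\varphi_t\tp/\rho$ if step $t$ is observed, and $X_t=0$ otherwise. Let $\zeta_t$ be the indicator of $t\in S_i(t)$. The matrix $X_t$ is fixed before the level is drawn, and $0\preceq X_t\preceq\Id$. As $1-e^{-x}\ge x/2$ on $[0,1]$, the expectation over this draw satisfies
\[
\log\esp\,e^{(p/2-\zeta_t)X_t}=\tfrac p2X_t+\log\big(\Id-p(\Id-e^{-X_t})\big)\preceq0 .
\]
For a fixed symmetric $A$ and a random symmetric $X$, Lieb's theorem gives $\esp\tr e^{A+X}\le\tr\exp(A+\log\esp e^X)$ \cite[Corollary 3.3]{tropp}. Hence $\tr\exp\big((\frac p2A_u^0-A_u^i)/\rho\big)$ is a nonnegative supermartingale in $u$, starting at $N$. It ever exceeds $e^{2\Lambda}$ with probability at most $Ne^{-2\Lambda}\le e^{-\Lambda}$. Outside this event, $\frac p2A_u^0\preceq A_u^i+2\rho\Lambda\,\Id$ for all $u$, which implies \eqref{eq:thin}.

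Finally, $\esp\,e^{|S_i(N)|}\le e^{2Np}$. So $|S_i(N)|\le2Np+\Lambda\le n_i$, except with probability $e^{-\Lambda}$.
\end{proof}

The second lemma collects known properties of $\Pi$. Part (a) is a stable rank bound of the kind studied in \cite{cnw}, and part (b) is a consequence of \cite{kw}. We write $\pm E\preceq A$ for $-A\preceq E\preceq A$.

\begin{lem}[Compression]\label{lem:sketch}
There is an absolute constant $c\ge1$ such that, for $m<M\le2N$, $B\le N$ and $\vartheta\in(0,1)$, each of the following holds with probability at least $1-e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] Let $A$ be a fixed $M\times B$ matrix with $\|A\|^2\le\alpha$ and $\tr A\tp A\le f$, where $\alpha\ge1$. If $m\ge c\Lambda^2\alpha f/\vartheta^2$, then $\|A\tp\Pi\tp\Pi A-A\tp A\|\le\vartheta$.
\item[(b)] Fix a family of at most $e^{\Lambda B}$ matrices of size $M\times B$. If $m\ge c\Lambda^5B/\vartheta^2$, then $\pm(A\tp\Pi\tp\Pi A-A\tp A)\preceq\vartheta A\tp A$ for every $A$ in the family.
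\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Hoeffding's inequality to each entry of $F\Delta A$. Except with probability $2MBe^{-4\Lambda}\le e^{-2\Lambda}$, every row then has squared norm at most $8\Lambda f/M$. Given such a $\Delta$, the matrix $A\tp\Pi\tp\Pi A$ is an average of $m$ independent positive semidefinite matrices. Each has mean $A\tp A$, norm at most $8\Lambda f$, and second moment of norm at most $8\Lambda f\alpha$. The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} bounds the probability of a deviation larger than $\vartheta$ by $2B\exp(-m\vartheta^2/(32\Lambda f\alpha))$. This is at most $e^{-2\Lambda}$ for large $c$.

(b) A matrix is an $(s,\nu)$-restricted isometry if it preserves the squared norm of every vector with at most $s$ nonzero entries within a factor $1\pm\nu$. We use two published results.
\begin{itemize}
\item For $m<M\le2N$, the matrix $\sqrt{M/m}\,UF$ is an $(s,\nu)$-restricted isometry with probability at least $1-e^{-2\Lambda}$ if $m\ge c_0s\Lambda^4/\nu^2$, with $c_0$ absolute \cite[Theorem 12.32]{fr}.
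\item Let $\Phi$ be an $(s,\nu/4)$-restricted isometry with $\nu\in(0,1)$ and $s\ge40\log(4p/\beta')$. With probability at least $1-\beta'$, the matrix $\Phi\Delta$ preserves the squared norms of $p$ given vectors within a factor $1\pm\nu$ \cite[Theorem 3.1]{kw}.
\end{itemize}
Take a $1/4$-net of the unit sphere in the range of each $A$. Together these nets have $p\le9^Be^{\Lambda B}$ points. With $\beta'=e^{-2\Lambda}$ and $s=O(\Lambda B)$, the two results give $\big||\Pi z|^2-1\big|\le\vartheta/2$ on all the nets. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net, which proves (b).
\end{proof}

The third lemma is a standard perturbation bound. It says that conditioning does not amplify relative errors.

\begin{lem}[Stability of a batch update]\label{lem:gain}
Let $\Sigma$ be a positive definite $2\times2$ block matrix, and let $\pm(\tS-\Sigma)\preceq\eta\Sigma$ with $\eta\le1/2$. Put $\Gamma=\Sigma_{21}\Sigma_{11}^{-1}$ and $\Sigma_{2|1}=\Sigma_{22}-\Gamma\Sigma_{12}$, and define $\widetilde\Gamma$ and $\tS_{2|1}$ in the same way. Then
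\[
\pm(\tS_{2|1}-\Sigma_{2|1})\preceq\eta\,\Sigma_{2|1},\qquad
\big\|\Sigma_{2|1}^{-1/2}(\widetilde\Gamma-\Gamma)\Sigma_{11}^{1/2}\big\|\le2\eta .
\]
\end{lem}

\begin{proof}
The first claim follows from $z_2\tp\Sigma_{2|1}z_2=\min_{z_1}z\tp\Sigma z$, where $z=(z_1,z_2)$. For the second, let $G$ be the matrix of the map $z\mapsto\big(\Sigma_{11}^{-1/2}z_1,\ \Sigma_{2|1}^{-1/2}(z_2-\Gamma z_1)\big)$. Then $G\Sigma G\tp=\Id$, so $G\tS G\tp=\Id+E$ with $\|E\|\le\eta$. The matrix to be bounded equals $E_{21}(\Id+E_{11})^{-1}$, whose norm is at most $\eta/(1-\eta)$.
\end{proof}

Let $\widetilde Z_u$ and $\tS_u^i$ denote the quantities \eqref{eq:state} in state $u$. Let $\bS_u^i$ denote the kernels just before that state is compressed, and put $E_u=\tS_u^0-\bS_u^0$, with $E_0=0$. Let $d(u)\le\ell$ be the number of ones in the binary expansion of $u$, and put $\eta=\ell\delta=\varepsilon/(4\ell)$.

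\begin{prop}[Accuracy of the states]\label{prop:acc}
With probability at least $1-\beta$, the conclusions of Lemma~\ref{lem:thin} hold, the algorithm does not stop, and for all $u<N$ and all $i$,
\begin{equation}\label{eq:inv}
\pm(\tS_u^i-\Sigma_u^i)\preceq d(u)\,\delta\,\Sigma_u^i\qquad\text{and}\qquad\pm E_u\preceq\delta\,\Sigma_u\qquad\text{on }I_u.
\end{equation}
\end{prop}

\begin{proof}
We use induction on $u$. State $0$ is exact. Let $v$ be the parent of $u$, so that $d(u)=d(v)+1$, and assume \eqref{eq:inv} for $v$. By \eqref{eq:nest}, the matrices $\tS_v^i(J_i,J_i)$ are positive definite, and the update can be performed. Proposition~\ref{prop:update} gives $\bS_u^i=\tS_v^i/J_i$, while Eq.~\eqref{eq:cgc} applied to the subsample gives $\Sigma_u^i=\Sigma_v^i/J_i$. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:before}
\pm(\bS_u^i-\Sigma_u^i)\preceq d(v)\,\delta\,\Sigma_u^i\qquad\text{on }I_u.
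\end{equation}

From now on all kernels are restricted to $I_u$, and $B=B(u)$. Let $V_j=W_jK_{\cdot,I_u}$, with $W_j$ taken before compression. Since $\bS_u^j$ is positive definite,
\[
V_j\tp V_j=\bS_u^{j+1}-\bS_u^j\preceq\bS_u^{j+1}.
\]
The last matrix is at most $K$ by \eqref{eq:state}, and at most $2\Sigma_u^{j+1}$ by \eqref{eq:before}. With Lemma~\ref{lem:thin} and \eqref{eq:ass}, we obtain
\begin{equation}\label{eq:V}
V_j\tp V_j\preceq\alpha_j\Sigma_u,\qquad\tr V_j\tp V_j\le\rho B .
\end{equation}
We claim that each projection $\Pi$ applied at this stage satisfies
\begin{equation}\label{eq:goal}
\pm(V_j\tp\Pi\tp\Pi V_j-V_j\tp V_j)\preceq\theta\,\Sigma_u,
\end{equation}
outside an event of probability at most $e^{-\Lambda}$. To see this, condition on the randomness of the field and of the user, and on the history before $\Pi$ is drawn.

For a nonadaptive user, the matrix $A=V_j\Sigma_u^{-1/2}$ is then fixed. If no failure has occurred so far, \eqref{eq:V} and $\Sigma_u\succeq\Id$ give $\|A\|^2\le\alpha_j$ and $\tr A\tp A\le\rho B$. Lemma~\ref{lem:sketch}(a) yields \eqref{eq:goal}.

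For an adaptive user, the sites in $I_u$ are determined by the at most $bB$ bits read during $I_u$. Thus $V_j$ belongs to a fixed family of at most $2^{bB}\le e^{\Lambda B}$ matrices. Whatever the history, Lemma~\ref{lem:sketch}(b) applies to this family with $\vartheta=\theta/\alpha_j$. Its conclusion covers the sites that are eventually chosen, and together with \eqref{eq:V} it yields \eqref{eq:goal}.

Summing \eqref{eq:goal} over $j\ge i$ gives $\pm(\tS_u^i-\bS_u^i)\preceq\delta\Sigma_u\preceq\delta\Sigma_u^i$. With \eqref{eq:before}, this proves \eqref{eq:inv} for $u$. There are at most $N(\ell+1)$ compressions, so the total probability of failure is at most $(N+2)(\ell+1)e^{-\Lambda}\le2N^2e^{-\Lambda}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We work on the event of Proposition~\ref{prop:acc}.

\emph{Statements (i) and (ii).} Fix $t$, and let $0=u_0<u_1<\dots<u_d=t-1$ be the chain in which each term is the parent of the next. Then $(u_j,t]\subset I_{u_j}$ for every $j$. Restrict all matrices to $S\cup\{t\}$, and extend $E_{u_j}$ and $\Sigma_{u_j}$ by zero to the steps up to $u_j$. Put
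\[
\widetilde K=K+E_{u_1}+\dots+E_{u_d}.
\]
A Schur complement of $K$ extended by zero is at most $K$. So \eqref{eq:inv} gives $\pm(\widetilde K-K)\preceq\eta K$.

Adding $E_{u_j}$ to the covariance matrix does not alter the Kriging means based on the steps up to $u_j$, and it adds $E_{u_j}$ to the corresponding Kriging covariance. By induction on $j$, Eqs.~\eqref{eq:cgm}--\eqref{eq:cgc} and Proposition~\ref{prop:update} therefore show that the Kriging mean and covariance at time $u_j$ for the matrix $\widetilde K$ are $\widetilde Z_{u_j}$ and $\tS^0_{u_j}+\sum_{h>j}E_{u_h}$. In particular, $\widetilde Y_t$ and $\widetilde\sigma_t^2$ are the exact Kriging mean and variance for $\widetilde K$.

Apply Lemma~\ref{lem:gain} to $K$ and $\widetilde K$ with blocks $S$ and $\{t\}$. Its first claim gives (i). Its second gives $(\widetilde\lambda-\lambda)\tp K_{SS}(\widetilde\lambda-\lambda)\le4\eta^2\sigma_t^2$, where $\lambda$ is the vector of exact weights. The left-hand side is the excess of the mean squared error over $\sigma_t^2$, which proves (ii).

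\emph{Statement (iv).} The matrices $W_i$ never have more than $N$ rows, and $m_i(B)\ge B/\varepsilon^2$. Hence $E_u=0$ when $B(u)\ge\varepsilon^2N$. The values $B(u_j)$ are decreasing powers of two. Let $v$ be the last $u_j$ with $B(u_j)\ge\varepsilon^2N$, and let $J$ be the set of observed steps in $(v,t)$. Since $u_j-u_{j-1}=B(u_j)$, we have $|J|<2\varepsilon^2N$.

The matrices $K$ and $\widetilde K$ give the same Kriging means at time $v$. By Lemma~\ref{lem:gain}, their Kriging covariances at that time agree within a factor $1\pm\eta$. Apply the lemma again to these covariances, with blocks $J$ and $\{t\}$. By \eqref{eq:cgm} and \eqref{eq:norm},
\[
|\widetilde Y_t-\hat Y_t|=\big|(\widetilde\Gamma-\Gamma)(y_J-\hat Z_v(J))\big|\le2\eta\,\sigma_t\Big(\sum_{s\in J}e_s^2\Big)^{1/2}.
\]
As $\eta\le\varepsilon/4$, this proves (iv).

\emph{Statement (iii).} Put $\mathcal E^2=\sum_{s\le t}e_s^2$. Consider a dyadic interval $I=(v,v+2^h]\subset(0,N]$, where $2^h$ divides $v$. It is contained in $I_v$. Restrict vectors and matrices to the observed steps of $I$ up to $t$, and define
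\[
g_I=\widetilde Z_v-\hat Z_v,\qquad\|g\|_I=|\Sigma_v^{-1/2}g|,\qquad \mathcal G_h^2=\sum_{|I|=2^h}\|g_I\|_I^2 .
\]
We have $\mathcal G_\ell=0$, and $\mathcal G_0^2$ is the left-hand side of (iii).

For $h\ge1$, split $I$ into its halves $I'$ and $I''$, and write $g_I=(g',g'')$. The midpoint of $I$ has parent $v$. Let $\Gamma$ and $\widetilde\Gamma$ be the matrices of Lemma~\ref{lem:gain} for $\Sigma_v$ and $\tS_v^0$ with this splitting, and let $r$ be the vector $y-\hat Z_v$ on $I'$. By \eqref{eq:cgm} and Proposition~\ref{prop:update},
\[
g_{I'}=g',\qquad g_{I''}=(g''-\Gamma g')+(\widetilde\Gamma-\Gamma)(r-g').
\]
Block factorization of $\Sigma_v$ gives $\|g'\|_{I'}^2+\|g''-\Gamma g'\|_{I''}^2=\|g_I\|_I^2$. Lemma~\ref{lem:gain} gives
\[
\|(\widetilde\Gamma-\Gamma)(r-g')\|_{I''}\le2\eta\big(\|r\|_{I'}+\|g'\|_{I'}\big).
\]
By \eqref{eq:norm}, the sum of $\|r\|_{I'}^2$ over the intervals $I$ of length $2^h$ is at most $\mathcal E^2$. The triangle inequality now yields $\mathcal G_{h-1}\le\mathcal G_h+2\eta(\mathcal E+\mathcal G_h)$. Therefore
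\[
\mathcal G_0\le\big((1+2\eta)^\ell-1\big)\mathcal E\le(e^{\varepsilon/2}-1)\mathcal E\le\varepsilon\mathcal E .
\]

\emph{Cost.} An update adds to $W_i$ one row for each new observation of level exactly $i$, and a compression never increases the number of rows. So in a state $v$ with $B(v)=B$, the matrix $W_i$ has at most $n_i$ stored columns and at most $\overline m_i=\min(m_i(B),n_i)$ rows.

This state is the parent of at most $\ell$ states, each obtained from a batch of at most $B$ observations. We apply $T_i$ in its factored form. Then every matrix product needed for \eqref{eq:newa} and \eqref{eq:newW} has, for some $i$ and in some order, dimensions at most $B$, $\overline m_i+B$ and $n_i+B$. The Cholesky factorizations and triangular inversions have order at most $B$, and cost $\tO(B^\omega)$ by block recursion. Cutting the products into $B\times B$ blocks, we find that all the children of $v$ are built in
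\[
\tO\Big(\max_i\overline m_in_iB^{\omega-2}+NB^{\omega-1}\Big)
\]
operations. This bound also covers their compression, the covariance evaluations, and the answer at step $v+1$.

There are at most $N/B$ states with $B(v)=B$. The second term thus contributes $\tO(N^2B^{\omega-2})\le\tO(N^\omega)$. For the first, note that $m_i(B)=\tO\big((\rho/\varepsilon)^22^{\kappa i}B\big)$, with $\kappa=1$ for a nonadaptive user and $\kappa=2$ for an adaptive one. Since $\overline m_i\le m_i(B)^{3-\omega}n_i^{\omega-2}$,
\[
\frac NB\,\overline m_in_iB^{\omega-2}\le N\Big(\frac{m_i(B)}B\Big)^{3-\omega}n_i^{\omega-1}
=\tO\Big(N^\omega(\rho/\varepsilon)^{6-2\omega}\,2^{i[\kappa(3-\omega)-(\omega-1)]}\Big).
\]
The exponent in square brackets is $4-2\omega$ for $\kappa=1$ and $7-3\omega$ for $\kappa=2$. It is nonpositive under the assumptions of the theorem. Summing over the $\ell+1$ values of $B$ completes the proof.
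\end{proof}

\subsection{Interpretation on the counterexample}

In the example of Section~\ref{sec:ex}, an exact state after $n$ observations splits the explained variance $n/(n+1)$ into the terms
\[
|W_i\kk_t|^2=\frac1{1+|S_{i+1}(n)|}-\frac1{1+|S_i(n)|},\qquad0\le i\le\ell .
\]
For $2^i$ small compared with $n$, the $i$-th term is typically about $2^i/n$, and $W_i$ has about $n/2^i$ stored columns. The terms of order one, whose perturbation destroyed positive definiteness, involve very few observations and are kept exactly. The terms that involve most of the observations are small and tolerate a coarse compression. Lemma~\ref{lem:thin} provides the same trade-off between size and number of columns for every kernel.

\section{Conclusion}

We extended the batch update formulae of \cite{cg} to a multilevel representation of the Kriging covariance that can be compressed after every batch. For fixed accuracy and fixed ratio of variance to nugget, the cost of $N$ sequential updates with an arbitrary kernel falls from order $N^3$ to $\tO(N^\omega)$, the cost of one fast factorization. The preprint \cite{nine} states that every $\omega>9/4$ is admissible. With this bound, which our proofs do not use, the cost per site becomes $O(N^{1.251})$ for a nonadaptive user and $\tO(N^{4/3})$ for an adaptive one.

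No method can have a total cost below order $N^2$, even for $\rho=2$ and $\varepsilon=1/8$. Indeed, let all steps be observed, and change one pair of entries $K_{st}=K_{ts}$ of $K=2\,\Id$ from $0$ to $1$, where $s<t$. This preserves \eqref{eq:ass} and changes $\sigma_t^2$ from $2$ to $3/2$. An algorithm satisfying (i) with probability $2/3$ must therefore read each such pair with probability at least $1/3$ on the input $2\,\Id$. If the exponent of matrix multiplication equals $2$, the nonadaptive bound is thus optimal up to a factor $N^{o(1)}$.

Unlike Eqs.~\eqref{eq:cgm} and \eqref{eq:cgc}, our algorithm is approximate and randomized. Its cost is amortized and counted in exact arithmetic, its logarithmic factors are large, and it brings no gain once $\rho/\varepsilon\ge\sqrt N$. We leave open the case of higher accuracy, and whether the restriction $\omega\ge7/3$ is needed for adaptive users.

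\end{document}
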